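# HOW MANY LAYERS GRAPH ATTENTION NEEDS FOR PERFECT CLASSIFICATION ON THE CONTEXTUAL STOCHASTIC BLOCK MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the depth that a graph neural network needs for perfect node classification on the contextual stochastic block model (CSBM). Our main result is an unconditional negative result for finite-precision networks. It allows arbitrary attention functions, Lipschitz or not, and unlimited global computation between layers. Up to an additive term controlled by the width, each layer multiplies the information about the labels by at most the signal-to-noise ratio $s$ of the graph. This answers two questions. *How deep must graph attention be to match community detection?* For average degree $\Delta$, feature signal-to-noise ratio $\theta^2$ and $B$ aggregated bits per node, it needs about $\log(1/(\theta^2+B/\Delta))/\log s$ layers. On dense graphs near the exact recovery threshold, with uninformative features and polylogarithmic width, this is $(1+o(1))\log n/\log\log n$, although the graph has diameter two. *Can attention save layers over graph convolution?* To leading order it cannot, if the graph is dense or $\theta^2\ge B/\Delta$, because centered convolutions then attain the bound.

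## 1 INTRODUCTION

Graph attention (GAT) (Veličković et al., 2018) lets a node choose how to weight its neighbors, whereas graph convolution (GCN) (Kipf & Welling, 2017) fixes the weights. The CSBM (Deshpande et al., 2018) is the standard model for measuring what this choice is worth. It attaches noisy Gaussian features to the nodes of a random graph with two communities.

Our starting point is the comparison of one GAT layer with spectral community detection by Anonymous (n.d.). They show that if the features are weak enough, the layer fails even on graphs where community detection is perfect. They attribute this to the fact that the network accesses the graph only through a matrix product. Their negative result requires the weights and the attention function to be fixed independently of the features. Their positive result for weak features obtains the attention scores from a community detection algorithm.

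This leaves open whether the obstacle belongs to one architecture or to neighborhood aggregation itself. A few layers of sharp, data-dependent attention might be able to do the work of the spectral method. The usual argument against shallow networks, that a node sees only a small ball, does not apply when the degree is large. We show that the obstacle belongs to aggregation, and we measure it in layers.

1. *A limit for every attention mechanism at every depth.* Theorem 1 bounds the information that $L$ layers can collect about the labels. Per node, it is roughly $s^L(\theta^2+B/\Delta)$. Weights and scores may depend on all features and on the earlier states of all nodes. We assume no smoothness, no activation noise and no computational conjecture.
2. *The optimal depth for perfect classification.* Theorem 2 gives a convolutional network that succeeds down to the exact recovery threshold. If the graph is dense or $\theta^2\ge B/\Delta$, the two theorems match (Corollary 1), and the optimal depth is
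$$(1+o(1))\frac{\log\big(1/(\theta^2+B/\Delta)\big)}{\log s}+O(1).\tag{1}$$
3. *The cost of ideal attention.* Scores that separate intra-class from inter-class edges obey the same depth lower bound. At the feature strength where one ideal layer starts to succeed, a network of polylogarithmic width needs about $\log\Delta/\log s$ layers.
4. *The optimal width for one layer.* With uninformative features, one layer needs order $\Delta/s$ bits per node. Hard attention attains this up to a factor $O(\log^2n)$ at every density (Proposition 1).

## 2 PREVIOUS WORK

Perfect classification on the CSBM was analyzed for one convolution by Baranwal et al. (2021), and for one attention layer by Fountoulakis et al. (2023) and Anonymous (n.d.). Wang et al. (2024) and Ma et al. (2025) give guarantees for particular deep architectures. Baranwal et al. (2023) and Baranwal (2026) study optimal message passing and the value of depth at bounded average degree, where neighborhoods are trees. The depth and width lower bounds of Loukas (2020) and Sanford et al. (2024) concern worst-case graphs.

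The closest lower bounds are for a rank-one signal in Gaussian noise. Celentano et al. (2020) and Montanari & Wu (2022) show that approximate message passing is optimal among Lipschitz first-order methods with a bounded number of steps. Simchowitz et al. (2018) bound the progress of adaptive matrix-vector queries, and Kacham & Woodruff (2023) bound the number of rounds of general linear measurements. These arguments do not cover our networks. One sufficiently precise linear measurement of a binary matrix reveals all of its entries, and hard attention is not linear. Chen & Grossman (2019) allow arbitrary broadcast messages on directed random graphs. They rely on independent rows and leave undirected graphs open.

Our proof builds on Hadar et al. (2019), who study two parties estimating a correlation. Inequality (7) and the tensorization in Lemma 2 follow their work and that of Liu et al. (2017). Liu (2023) studies related inequalities for biased bits. The new step here is a recursive reduction from a deep network on an undirected graph to such two-party problems. Our notion of aggregation is that of a mergeable summary (Agarwal et al., 2013). The positive result uses standard tools: power iteration, the centering of Wang et al. (2024), and a final vote on held-out edges as in Abbe et al. (2016).

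## 3 PRELIMINARIES

The labels $y_1,\dots,y_n\in\{\pm1\}$ are independent and uniform. Given the labels, all features and edges are independent. The features are $\mathbf X_i\sim N(y_i\boldsymbol\mu,\sigma^2\mathbf I)$, in any dimension. Each unordered pair $ij$ is an edge, written $a_{ij}=1$, with probability $p$ if $y_i=y_j$ and $q$ otherwise. We allow both $p>q$ and $p<q$. Put
$$\bar p=\frac{p+q}2,\qquad \lambda=\frac{p-q}{p+q},\qquad \Delta=n\bar p,\qquad s=\frac{\lambda^2\Delta}{1-\bar p},\qquad \theta=\frac{\|\boldsymbol\mu\|}{\sigma}.$$
The edge probability is then $\bar p(1+\lambda y_iy_j)$. We take $0<\bar p\le1/2$ throughout, since otherwise one can pass to the complement graph. Logarithms are natural.

A prediction $\widehat y\in\{\pm1\}^n$ *perfectly classifies the nodes* if $\widehat y=\pm y$. The global sign cannot be identified when $\boldsymbol\mu=0$, and the features determine it when $\theta\sqrt n\to\infty$. The following assumption is used only in Sections 5 and 6.

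**Assumption 1.** *The ratio $p/q$ lies between two positive constants, $\theta\le1$, and $n(\sqrt p-\sqrt q)^2\ge(2+\kappa)\log n$ for a constant $\kappa>0$.*

The last condition is the usual one under which community detection is perfect. The constant 2 is optimal when $p,q=o(1)$ (Abbe et al., 2016; Mossel et al., 2015). The condition implies $s\ge\log n$ and $\Delta\ge\log n$.

**Definition 1.** *A* network *with $L$ layers has a finite commutative monoid $(\mathcal M_t,\oplus)$ for each layer $t$. Before layer $t$ it chooses messages $m_t(i,j,a)\in\mathcal M_t$ for all $i\ne j$ and $a\in\{0,1\}$. The layer outputs $\mathbf H^t=(h^t_1,\dots,h^t_n)$, where*
$$h_i^t=\bigoplus_{j\ne i}m_t(i,j,a_{ij}).$$
*The messages are arbitrary functions of $\mathbf X,\mathbf H^1,\dots,\mathbf H^{t-1}$ and an independent random seed. The prediction is an arbitrary function of $\mathbf X,\mathbf H^1,\dots,\mathbf H^L$ and the seed. The* capacity *is $\sum_t\log|\mathcal M_t|$.*

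Thus an aggregate must have finite size and must not depend on how its terms are ordered or grouped. Some size bound is necessary, since one real number can encode a whole neighborhood.

Sums, means and maxima of $w$ channels with $b$ bits each cost $O(w(b+\log n))$ per layer. Self-loops, skip connections, normalization and global pooling cost nothing. The messages with $a=0$ allow transformers that attend to all nodes with a bias depending on $a_{ij}$. The next lemma shows that softmax attention is covered however large its scores are.

**Lemma 1.** *For scores $\Psi_{ij}\in\mathbb R$ and values $v_{ij}\in[-1,1]^w$, the softmax average of the values over the neighbors of $i$ can be computed to error $2^{-b}$ per coordinate by a layer with $\log|\mathcal M|=O(w(b+\log n))$.*

*Proof.* Let $K=\log n+b+3$ and $k_{ij}=\lfloor\Psi_{ij}/K\rfloor$. The message of a neighbor has two parts. One is the rank of $k_{ij}$ among the distinct values in row $i$. The other is the vector $e^{\Psi_{ij}-Kk_{ij}}(v_{ij},1)$, rounded to multiples of $2^{-b-3}$.

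Merging adds vectors of equal rank, with a modulus large enough to prevent overflow, and keeps only the two highest ranks present. This is associative and commutative, and it has the stated size. The discarded neighbors have total softmax weight at most $ne^{-K}$. Each retained weight is at least 1 before rounding, so rounding changes the average by at most $2^{-b-1}$. □

## 4 GAT VS COMMUNITY DETECTION AT EVERY DEPTH

### 4.1 Warm-up: one row against all labels

We first consider two parties. Alice holds one row $R$ of the adjacency matrix, and Bob holds the labels $Y$ of the other nodes. Call a random variable $O$ *rectangular* if its conditional density given $(R,Y)=(r,y)$ has the form $f_o(r)g_o(y)$. The transcript of any conversation between the parties is rectangular.

**Lemma 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\epsilon\in(0,1]$ and $|\lambda|\le c_0\epsilon$. Let $(R_j,Y_j)_{j\le k}$ be independent pairs in which $Y_j$ is a uniform sign and $R_j\sim\mathrm{Ber}(\bar p(1+\lambda Y_j))$. Then every rectangular $O$ satisfies*
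$$I(R;Y)-I(R;Y\mid O)\le\frac{C_0\lambda^2}{\epsilon}\,I(R;O\mid Y)+(1+\epsilon)\frac{\lambda^2\bar p}{1-\bar p}\,I(Y;O\mid R).$$

*Proof.* Denote the left side by $\Gamma$. We start with $k=1$.

Let $\pi=\mathbf{Pr}[R=1\mid O]$ and $m=\mathbf E[Y\mid O]$. The law of $(R,Y)$ given $O$ is proportional to the prior times $f_o(r)g_o(y)$. Unless one of its marginals is degenerate, it therefore has the same log odds ratio as the prior. Call this ratio $2\alpha$. A direct expansion gives $\alpha=(1+O(\lambda^2))\lambda/(1-\bar p)$.

The conditional law has density $1+\gamma(r-\pi)(y-m)$ with respect to the product of its marginals, where $\gamma$ solves
$$\sum_{r\in\{0,1\}}\sum_{y=\pm1}(2r-1)\,y\,\log\big(1+\gamma(r-\pi)(y-m)\big)=2\alpha .$$
The left side is increasing in $\gamma$ and equals $2\gamma+O(\gamma^2)$. For small $\gamma$, it is analytic in $(\gamma,\pi,m)$ with $(\pi,m)$ in a neighborhood of $[0,1]\times[-1,1]$. By the implicit function theorem, $(\gamma-\alpha)/\alpha^2$ is analytic in $(\alpha,\pi,m)$ for small $\alpha$. The mutual information of the conditional law is
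$$\sum_{\ell\ge2}\frac{(-\gamma)^\ell}{\ell(\ell-1)}\,\mathbf E[(R-\pi)^\ell\mid O]\;\mathbf E[(Y-m)^\ell\mid O].$$
This formula also holds in the degenerate cases, where it gives zero. Each central moment of $R$ is a polynomial in $\pi$ that is divisible by $\pi$. So the series equals
$$\alpha^2\pi\Big(\tfrac12(1-\pi)(1-m^2)+\alpha\,G(\pi,m)\Big),\tag{2}$$
where $G=G_\alpha$ and its first two derivatives are bounded by an absolute constant.

Put $x=\pi-\bar p$, so that $\mathbf Ex=\mathbf Em=0$. The quantity $\Gamma$ is the value of (2) at $(\bar p,0)$ minus its expectation. With $G_0=G(\bar p,0)$, this gives
$$\Gamma/\alpha^2=\tfrac12\mathbf E\big[x^2+\pi(1-\pi)m^2\big]-\alpha\,\mathbf E\big[x(G-G_0)+\bar p\,(G-G_0)\big].$$
Expand $G$ around $(\bar p,0)$. The linear part of $\bar p(G-G_0)$ has mean zero. Since $\pi(1-\pi)\le\bar p(1-\bar p)+|x|$, we obtain
$$\Gamma/\alpha^2\le\mathbf E\Big[\tfrac12\bar p(1-\bar p)m^2+C\big(x^2+|x||m|+|\alpha|\,\bar p\,m^2\big)\Big].\tag{3}$$

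Let $D=\mathrm{KL}(\mathrm{Ber}(\pi)\,\|\,\mathrm{Ber}(\bar p))$. Then $D\ge x^2/(2\max(\pi,\bar p))$, so $x^2\le2D$ and $|x|\le2D+\sqrt{2\bar pD}$. For every $\zeta>0$ it follows that
$$|x||m|\le\big(2+\tfrac1{2\zeta}\big)D+\zeta\,\bar p\,m^2.$$
We have $\mathbf ED=I(R;O)$, and Pinsker's inequality gives $\mathbf Em^2/2\le I(Y;O)$. Take $\zeta$ to be a small multiple of $\epsilon$, and take $c_0$ small. Then (3) becomes
$$\Gamma\le b_1I(R;O)+b_2I(Y;O),\qquad b_1=O(\lambda^2/\epsilon),\qquad b_2=\Big(1+\frac\epsilon2\Big)\frac{\lambda^2\bar p}{1-\bar p}.$$
By the chain rule, $I(R;O)=I(R;O\mid Y)+\Gamma$ and $I(Y;O)=I(Y;O\mid R)+\Gamma$. Since $b_1+b_2=O(c_0^2\epsilon)$, rearranging proves the case $k=1$.

For general $k$, let $O_j=(O,R_{<j},Y_{>j})$. Its density given $(R_j,Y_j)=(r_j,y_j)$ is
$$\mathbf{Pr}[r_{<j}]\;\mathbf{Pr}[y_{>j}]\;\mathbf E\big[f_o(r_{\le j},R_{>j})\mid y_{>j}\big]\;\mathbf E\big[g_o(Y_{<j},y_{\ge j})\mid r_{<j}\big].$$
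Hence $O_j$ is rectangular for the $j$th pair. The chain rule gives $I(R;Y\mid O)\ge\sum_jI(R_j;Y_j\mid O_j)$. By independence of the pairs,
$$\sum_jI(R_j;O_j\mid Y_j)=\sum_jI(R_j;O\mid R_{<j},Y_{\ge j})\le\sum_jI(R_j;O\mid R_{<j},Y)=I(R;O\mid Y).$$
In the same way, $\sum_jI(Y_j;O_j\mid R_j)\le I(Y;O\mid R)$. Summing the case $k=1$ over $j$ completes the proof. □

### 4.2 Regime where no network is better than guessing

The features in the next theorem need not be Gaussian. We require only that the pairs $(y_i,\mathbf X_i)$ are independent, and that the graph is independent of the features given the labels.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Let $\epsilon\in(0,1]$ and $\bar s=(1+\epsilon)s$, and suppose that $I(y_i;\mathbf X_i)\le\iota$ for all $i$. Let $L,B\ge1$. For every network with $L$ layers and capacity at most $B$, and every value of its seed,*
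$$\frac1nI(y;\mathbf X,\mathbf H^1,\dots,\mathbf H^L)\le\iota+(\bar s+\bar s^2+\dots+\bar s^L)\Big(\iota+\frac{CLB}{\epsilon^2\Delta}+\frac{2(L-1)s}{n}\Big).\tag{4}$$
*If the right side tends to zero, then $|\langle\widehat y,y\rangle|/n\to0$ in probability. For the CSBM one can take $\iota=\theta^2/2$.*

To bound what the network learns about one node, we split every aggregate between Alice and Bob. Alice receives the row of that node and a small random set of pairs that carry no signal. These pairs hide her row, so she reveals little about it. Bob receives the rest of the graph. He does not need to speak in the last layer, so what he reveals is bounded by induction on the depth.

*Proof.* We have $\bar s/\Delta\ge\lambda^2$. If $|\lambda|>c_0\epsilon/8$, the right side of (4) therefore exceeds $\log2$ for large $C$, and the bound is trivial. So assume $|\lambda|\le c_0\epsilon/8$.

**Step 1: a class that is closed under the induction.** Fix $n$, $\bar p$ and $B$. A *$t$-round sketch* computes
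$$H^r=\bigoplus_e m_r(e,a_e)\in\mathcal G_r,\qquad r=1,\dots,t,$$
where $e$ ranges over unordered pairs. The $\mathcal G_r$ are finite commutative monoids with $\sum_r\log|\mathcal G_r|\le nB$. The messages of round $r$ are functions of the features and of $H^1,\dots,H^{r-1}$. A network with a fixed seed is a sketch with $\mathcal G_r=\mathcal M_r^n$.

Write $H=(H^1,\dots,H^t)$. Let $\mathcal I_t(\lambda,\iota)$ be the supremum of $I(y;H\mid\mathbf X)/n$ over all $t$-round sketches, all models on at most $n$ nodes with edge probabilities $\bar p(1+\lambda y_iy_j)$, and all features as in the theorem. Clearly $\mathcal I_0=0$.

Put $\delta=\epsilon/(8L)$, $\lambda'=\lambda/(1-\delta)$ and $s'=n\lambda'^2\bar p/(1-\bar p)$. We claim that whenever $|\lambda'|\le c_0\epsilon/4$,
$$\mathcal I_t(\lambda,\iota)\le\frac{16C_0\lambda'^2B}{\epsilon\delta}+\Big(1+\frac\epsilon4\Big)s'\Big(\iota+\mathcal I_{t-1}\big(\lambda',\iota+s'/n\big)\Big).\tag{5}$$

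**Step 2: neutral pairs.** Fix a model and a $t$-round sketch. Let $\mathcal N$ contain each pair independently with probability $\delta$. Draw $a_{ij}\sim\mathrm{Ber}(\bar p)$ for $ij\in\mathcal N$, and $a_{ij}\sim\mathrm{Ber}(\bar p(1+\lambda'y_iy_j))$ otherwise. Averaged over $\mathcal N$, the graph has the correct law.

The labels are independent given $\mathbf X$, and $\mathcal N$ is independent of $(y,\mathbf X)$. Hence
$$I(y;H\mid\mathbf X)\le\sum_iI(y_i;H\mid y_{-i},\mathbf X,\mathcal N).\tag{6}$$

**Step 3: a conversation for each node.** Fix $i$, and condition on $\mathcal N$ and $\mathbf X_i$. Let $J=\{j\ne i:ij\notin\mathcal N\}$, and put $R=(a_{ij})_{j\in J}$ and $Y=(y_j)_{j\in J}$. Let $\mathcal F$ be the set of pairs outside $\mathcal N$ that do not contain $i$. Alice holds $R$ and $a_{\mathcal N}$. Bob holds $W=(y_{-i},\mathbf X_{-i},a_{\mathcal F})$.

Bob first announces $\mathbf X_{-i}$. In each round $r<t$, both parties announce the $\oplus$-sum of the messages on their own pairs. The two sums determine $H^r$, and hence the messages of the next round. In round $t$ only Alice announces her sum. Let $O$ be the transcript. Then $H$ is a function of $(O,W)$.

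Let $P^\tau$ be the law of this experiment given $y_i=\tau$. Let $P^0$ be its law when the entries of $R$ are instead independent $\mathrm{Ber}(\bar p)$ variables, independent of $W$. The law of $W$ is the same in all three cases. Since $P^0$ does not depend on $\tau$, the $i$th term of (6) is at most the average over $(\tau,\mathbf X_i,\mathcal N)$ of $\mathrm{KL}(P^\tau_{W,O}\,\|\,P^0_{W,O})$.

A given transcript occurs exactly when Alice's data satisfy one condition and Bob's data satisfy another. So $O$ is rectangular for $(R,Y)$, and under $P^0$ the variables $R$ and $W$ are independent given $O$. With all informations computed under $P^\tau$, the chain rule gives
$$I(R;Y)=\mathrm{KL}(P^\tau_{R,W,O}\|P^0_{R,W,O})=\mathrm{KL}(P^\tau_{W,O}\|P^0_{W,O})+\mathbf E\,\mathrm{KL}(P^\tau_{R\mid W,O}\|P^0_{R\mid O}).$$
The last term is at least $I(R;W\mid O)\ge I(R;Y\mid O)$. Therefore
$$\mathrm{KL}(P^\tau_{W,O}\,\|\,P^0_{W,O})\le I(R;Y)-I(R;Y\mid O).\tag{7}$$
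Apply Lemma 2 with parameters $\tau\lambda'$ and $\epsilon/4$. The $i$th term of (6) is then at most
$$\frac{4C_0\lambda'^2}{\epsilon}\,\mathsf A_i+\Big(1+\frac\epsilon4\Big)\frac{s'}n\,\mathsf B_i,\tag{8}$$
where $\mathsf A_i$ and $\mathsf B_i$ are the averages over $(\tau,\mathbf X_i,\mathcal N)$ of $I(R;O\mid Y)$ and $I(Y;O\mid R)$.

**Step 4: Alice reveals little.** For a set of pairs $\mathcal S$, define
$$T_{\mathcal S}=\Big(\bigoplus_{e\in\mathcal S}m_r(e,a_e)\Big)_{r\le t},$$
using the messages of the actual run. For $e\in\mathcal S$, put
$$g(\mathcal S,e)=I\big(a_e;T_{\mathcal S}\mid y,\mathbf X,a_{\mathcal S^c},\ \mathcal N=\mathcal S\big).$$
Under this conditioning the bits $a_e$, $e\in\mathcal S$, are independent. Also, $T_{\mathcal S}$ takes at most $e^{nB}$ values. Hence
$$\sum_{e\in\mathcal S}g(\mathcal S,e)\le nB.\tag{9}$$

Under $P^\tau$ and given $Y$, the entries of $R$ are independent of each other and of $W$. So
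$$I(R;O\mid Y)\le I(R;O\mid W)\le\sum_{j\in J}I(R_j;O\mid W,R_{-j}).$$
Consider the term with $e=ij$, and let $\mathcal S=\mathcal N\cup\{e\}$. The conditioning fixes $y$, $\mathbf X$ and $a_{\mathcal S^c}$. Given these, $O$ can be computed from $T_{\mathcal S}$ round by round, so the term is at most the information between $a_e$ and $T_{\mathcal S}$.

The channel from $a_e$ to $T_{\mathcal S}$ is the one in the definition of $g(\mathcal S,e)$. Only its input law differs: it is $\mathrm{Ber}(\bar p(1\pm\lambda'))$ instead of $\mathrm{Ber}(\bar p)$. The latter is the average of the former two, and mutual information is concave in the input law. After averaging over $(\tau,\mathbf X_i)$, the term is therefore at most $2g(\mathcal S,e)$.

Each pair has two endpoints, so (9) gives
$$\sum_i\mathsf A_i\le4\,\mathbf E\sum_{e\notin\mathcal N}g(\mathcal N\cup\{e\},e)=\frac{4(1-\delta)}{\delta}\,\mathbf E\sum_{e\in\mathcal N}g(\mathcal N,e)\le\frac{4nB}\delta.\tag{10}$$

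**Step 5: Bob runs a shallower sketch.** Condition on $(\tau,\mathbf X_i,\mathcal N)$ and also on $a_{\mathcal N}$, which is independent of $(R,W)$. Let $H'$ be the list of Bob's $t-1$ sums. Alice's sums, including her last one, can be computed from $(R,\mathbf X_{-i},H')$. So $\mathsf B_i$ is at most the average of
$$I(y_{-i};\mathbf X_{-i}\mid R)+I(y_{-i};H'\mid\mathbf X_{-i},R).$$
The first term is at most $n\iota$, because $\mathbf X_{-i}$ and $R$ are independent given the labels.

For the second term, delete node $i$ and append the bit $R_j$ to the feature of each $j\in J$. The pairs of labels and enlarged features remain independent across nodes. Each enlarged feature has information at most $\iota+I(y_j;R_j)\le\iota+s'/n$ about its label, by the chi-square bound on divergence.

The pairs in $\mathcal F$ follow the model with parameter $\lambda'$. Fill in the remaining pairs with fresh edges from that model, and assign them the identity message. Then $H'$ is a $(t-1)$-round sketch of the resulting graph, since its messages are functions of the enlarged features and its earlier outputs. Thus
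$$\mathsf B_i\le n\iota+n\,\mathcal I_{t-1}(\lambda',\iota+s'/n).\tag{11}$$
Combining (6), (8), (10) and (11) proves (5).

**Step 6: iteration.** Put $\lambda_k=\lambda/(1-\delta)^k$ and $\iota_k=\iota+2ks/n$. For $k\le L$ we have $\lambda_k^2\le(1+\epsilon/3)\lambda^2$. So (5) applies at every step, with $(1+\epsilon/4)s'\le\bar s$ and $s'\le2s$. Using $\lambda^2\le\bar s/\Delta$, we get for $0\le k<L$ that
$$\mathcal I_{L-k}(\lambda_k,\iota_k)\le\bar s\Big(\iota_k+\frac{CLB}{\epsilon^2\Delta}+\mathcal I_{L-k-1}(\lambda_{k+1},\iota_{k+1})\Big).$$
Unrolling this and adding $I(y;\mathbf X)/n\le\iota$ gives (4).

A prediction that is independent of $y$ satisfies $|\langle\widehat y,y\rangle|\ge\zeta n$ with probability at most $2e^{-\zeta^2n/2}$. By Fano's inequality, the prediction of the network does so with probability at most
$$\frac{I(y;\mathbf X,H)+\log2}{\zeta^2n/2-\log2}.$$
This proves the second claim. For the last claim, $I(y_i;\mathbf X_i)\le\mathrm{KL}(N(\boldsymbol\mu,\sigma^2\mathbf I)\,\|\,N(0,\sigma^2\mathbf I))=\theta^2/2$. □

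**Remark 1.** *Training labels can be treated as features. If each label is revealed independently with probability $\rho$, one can take $\iota=\theta^2/2+\rho\log2$. All weights and scores may then depend on the revealed labels. Training on independent graphs is part of the seed.*

**Remark 2.** *The proof does not use that aggregates are attached to nodes. So (4) also holds for any algorithm that makes $L$ adaptive passes of linear sketching over the graph, in the sense of Ahn et al. (2012), with total size $nB$.*

## 5 REGIME WHERE CONVOLUTION MATCHES COMMUNITY DETECTION

We now give a network that gains a factor of order $s$ in every layer. Its aggregations are plain sums over sets of pairs that do not depend on the data.

**Theorem 2.** *Under Assumption 1 there is a constant $c>0$ such that the following holds. Let $1\le w\le n$ and $\eta=\min(1,\theta^2+w/n)$. There is a convolutional network with capacity at most $w\log^3n$ and*
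$$L=\Big\lceil\frac{\log(1/\eta)}{\log(cs)}\Big\rceil+3$$
*layers that perfectly classifies the nodes with probability $1-o(1)$.*

*Proof.* Fix $\beta\in(0,1)$ with $(1-\beta)(2+\kappa)>2$. Let $\mathcal E$ contain each pair independently with probability $\beta$, and let $\mathbf A'$ be the adjacency matrix restricted to $\mathcal E$. Put $\mathbf P=\mathbf I-\mathbf 1\mathbf 1^T/n$ and $\mathbf M=\mathbf P\mathbf A'\mathbf P$. All estimates below hold with probability $1-o(1)$.

We use Theorem 5.2 of Lei & Rinaldo (2015). It states that if a graph has independent edges with probabilities at most $D/n$, where $D=\Omega(\log n)$, then with probability at least $1-1/n$ its adjacency matrix is within $O(\sqrt D)$ of its mean in operator norm. Consequently
$$\big\|\mathbf M-\beta\bar p\lambda\,(\mathbf Py)(\mathbf Py)^T\big\|=O(\sqrt\Delta).$$
Here $\|\mathbf Py-y\|=o(\sqrt n)$ and $\lambda^2\Delta\ge s/2\to\infty$. By the Weyl and Davis–Kahan inequalities, $\mathbf M$ has a unit eigenvector $u$ with $\|u-y/\sqrt n\|=o(1)$. Its squared eigenvalue is at least $cs$ times every other squared eigenvalue, for a constant $c>0$.

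Let $\mathbf V_0\in\mathbb R^{n\times w}$ have first column $\mathbf X\boldsymbol\mu/(\sigma\|\boldsymbol\mu\|)$, with any fixed direction in place of $\boldsymbol\mu$ if $\boldsymbol\mu=0$. The other columns are standard Gaussian vectors from the seed. Given $y$ and $\mathbf A'$, we have $\mathbf V_0^Tu\sim N(\theta\langle y,u\rangle e_1,\mathbf I)$. Hence
$$\|\mathbf V_0^Tu\|^2\ge(n\theta^2+w)/\sqrt s\qquad\text{and}\qquad\|\mathbf V_0\|^2=O(n).$$
These bounds persist up to constants after we clip the entries to $[-n,n]$ and round them to multiples of $n^{-2}$. So the column span of $\mathbf V_0$ contains a vector $z$ whose squared cosine with $u$ is $\Omega(\eta/\sqrt s)$.

The first $L-1$ layers compute $\mathbf V_r=\mathbf M^r\mathbf V_0$ exactly, for $r\le L-1$. Each entry needs $O(L\log n)$ bits. Since $L=O(\log n/\log\log n)$, the capacity used is $O(wL^2\log n)=o(w\log^3n)$.

We have $(cs)^{L-2}\eta\ge cs$, so $\mathbf M^{L-2}z$ has squared cosine $1-o(1)$ with $u$. From $\mathbf V_{L-2}$ and $\mathbf V_{L-1}$, the network finds a unit vector $v$ in the span of $\mathbf V_{L-2}$ that maximizes $\|\mathbf Mv\|$. The eigenvalue gap implies $|\langle v,u\rangle|=1-o(1)$. So $\widetilde y=\operatorname{sign}(v)$ differs from one of $\pm y$ in $o(n)$ places. By symmetry we may suppose that it is close to $y$.

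The last layer sums $\widetilde y$ over the edges outside $\mathcal E$. With $\xi=\frac12\log(p/q)$, node $i$ is assigned the sign of
$$S_i=\sum_{j:\,ij\notin\mathcal E}\Big(\xi a_{ij}-\frac{p-q}2\Big)\widetilde y_j.$$
Condition on $y$, $\mathcal E$ and $\widetilde y$. The edges in this sum are still independent with their original laws. By $1+x\le e^x$, each $j$ with $\widetilde y_j=y_j$ contributes a factor of at most $\exp(-(\sqrt p-\sqrt q)^2/2)$ to $\mathbf Ee^{-y_iS_i}$. Each other $j$ contributes at most $\exp(O((\sqrt p-\sqrt q)^2))$, because $p/q$ is bounded above and below. Every node lies in $(1-\beta-o(1))n$ pairs outside $\mathcal E$. Therefore
$$\mathbf{Pr}[y_iS_i\le0]\le\exp\Big(-(1-\beta-o(1))\,\frac n2(\sqrt p-\sqrt q)^2\Big)=o(1/n).$$
A union bound over the nodes finishes the proof. □

## 6 GAT VS GCN

### 6.1 Regime where attention does not save layers

Following Anonymous (n.d.), scores $\Psi(i,j)$ *perfectly separate the edges* if $\operatorname{sign}\Psi(i,j)=\operatorname{sign}(p-q)\,y_iy_j$ on every edge.

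**Corollary 1.** *Suppose that Assumption 1 holds and $\log^3n\le B\le\Delta$. Put*
$$L_-=\frac{\log\big(1/(\theta^2+B/\Delta)\big)}{\log(2s)}-3,\qquad L_+=\frac{\log\big(1/(\theta^2+B/n)\big)}{\log(cs)}+8.$$

1. *Every network with capacity at most $B$ and $1\le L\le L_-$ layers has $|\langle\widehat y,y\rangle|/n\to0$ in probability. Moreover, any scores computed from its outputs perfectly separate the edges with probability $o(1)$.*
2. *A convolutional network with capacity at most $B$ and at most $L_+$ layers perfectly classifies the nodes with probability $1-o(1)$.*

*Proof.* For part 1, take $\epsilon=1$ in Theorem 1. We have $L\le\log n\le s$ and $1/n\le B/\Delta$. So the right side of (4) is $O((2s)^{L+2}(\theta^2+B/\Delta))=O(1/s)$, which tends to zero.

For the claim about scores, note that $L_-\ge1$ forces $B=o(\Delta)$. Given $y$, $\mathbf X$ and the seed, the network can produce at most $e^{nB}$ sign patterns on the pairs. A fixed pattern that is wrong on at least $n^2/100$ pairs is right on all edges with probability at most $e^{-\min(p,q)n^2/100}=e^{-\Omega(n\Delta)}$. By a union bound, outside an event of probability $o(1)$, perfect separation implies that fewer than $n^2/100$ pairs are wrong. A uniformly random row of such a pattern agrees with $y$ or $-y$ in all but $n/10+1$ places with probability at least $4/5$. By the first claim, this happens with probability $o(1)$.

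For part 2, apply Theorem 2 with $w=\lfloor B/\log^3n\rfloor$, and use $2\log^3n\le(cs)^4$. □

Suppose that $\Delta\ge n/\log^{O(1)}n$ or that $\theta^2\ge B/(\Delta\log^{O(1)}n)$. Then $L_-$ and $L_+$ both have the form (1), so no attention mechanism improves on convolution in the leading term. Two cases concern the settings of Anonymous (n.d.).

- *Uninformative features.* Let $\boldsymbol\mu=0$, $\Delta=\Theta(n)$, $s=\Theta(\log n)$ and $B=n^{b+o(1)}$ with $0\le b<1$. Community detection is perfect, and the optimal depth is $(1-b+o(1))\log n/\log\log n$.
- *The threshold for ideal attention.* Let $\theta=\Theta(\sqrt{\log n/\Delta})$. This is the scale at which one layer succeeds when community detection supplies its scores. For polylogarithmic $B$ and at every density, the optimal depth without this help is $(1+o(1))\log\Delta/\log s+O(1)$.

### 6.2 Hard attention is nearly optimal for one layer

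A GCN with $w$ random channels starts from squared overlap $w/n$ with the labels. One might therefore expect $B/n$ in place of $B/\Delta$ in Theorem 1. Non-Lipschitz attention shows that such a bound would be false on sparse graphs.

**Proposition 1.** *Suppose that Assumption 1 holds and $\boldsymbol\mu=0$. A one-layer network that perfectly classifies the nodes with probability $1-o(1)$ has capacity $\Omega(\Delta/s)$. Capacity $O(\Delta\log^2n/s)$ suffices, using a layer in which each node keeps its highest-scoring neighbors.*

*Proof.* The lower bound is Theorem 1 with $L=1$ and $\iota=0$.

For the upper bound, let $\rho=(2+\kappa)\log n/(n(\sqrt p-\sqrt q)^2)\le1$. Then $\rho=O(\log n/s)$ and $\rho\Delta\ge\log n$. Give each pair an independent uniform score in $[0,1]$. Let each node keep the identities of its $K=\lceil12\rho\Delta\rceil$ highest-scoring neighbors. This is an aggregation in the sense of Definition 1, with capacity at most $K\log(n+1)$.

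By a Chernoff bound, with probability $1-o(1)$ no node has more than $K$ edges of score at least $1-\rho$. The outputs then contain all such edges. These edges form a block model with parameters $(\rho p,\rho q)$, which satisfies Assumption 1. The final prediction runs the procedure of Theorem 2 on this subgraph. □

## 7 CONCLUSION AND LIMITATIONS

The gap between shallow graph attention and community detection persists for data-dependent weights, non-Lipschitz scores and global readouts. Each layer amplifies the available information by at most about $s$, and convolution already achieves this rate up to a constant.

Our analysis has four limitations.

1. If the graph is sparse and $\theta^2\ll B/\Delta$, then $L_-$ and $L_+$ do not match. For $\boldsymbol\mu=0$, $\Delta=n^{\Omega(1)}$, $B\le\Delta^{0.99}$ and $s=\Theta(\log n)$, they show that the optimal depth is $\Theta(\log n/\log\log n)$, but leave the constant open.
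2. Formula (1) has an additive error of $O(1)$ layers. It is informative when $s$ is much smaller than $\Delta/B$.
3. Definition 1 requires associative aggregation. It excludes order-dependent aggregators such as recurrent ones, and it models floating-point sums by exact accumulators.
4. Parameters fitted on the test graph itself are covered only if the passes over the graph made during training are counted as layers.

## REFERENCES

E. Abbe, A. S. Bandeira, and G. Hall. Exact recovery in the stochastic block model. *IEEE Transactions on Information Theory*, 62(1), 2016.

P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, and K. Yi. Mergeable summaries. *ACM Transactions on Database Systems*, 38(4), 2013.

K. J. Ahn, S. Guha, and A. McGregor. Analyzing graph structure via linear measurements. In *SODA*, 2012.

Anonymous. Results for perfect classification for graph attention on the contextual stochastic block model. Manuscript submitted for double-blind review, n.d.

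A. Baranwal. The value of depth in message passing on sparse graphs: A Kesten–Stigum dichotomy. arXiv:2607.16676, 2026.

A. Baranwal, K. Fountoulakis, and A. Jagannath. Graph convolution for semi-supervised classification: Improved linear separability and out-of-distribution generalization. In *ICML*, 2021.

A. Baranwal, K. Fountoulakis, and A. Jagannath. Optimality of message-passing architectures for sparse graphs. In *NeurIPS*, 2023.

M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. In *COLT*, 2020.

L. Chen and O. Grossman. Broadcast congested clique: Planted cliques and pseudorandom generators. In *PODC*, 2019.

Y. Deshpande, S. Sen, A. Montanari, and E. Mossel. Contextual stochastic block models. In *NeurIPS*, 2018.

K. Fountoulakis, A. Levi, S. Yang, A. Baranwal, and A. Jagannath. Graph attention retrospective. *Journal of Machine Learning Research*, 24, 2023.

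U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. In *STOC*, 2019.

P. Kacham and D. P. Woodruff. Lower bounds on adaptive sensing for matrix recovery. In *NeurIPS*, 2023.

T. N. Kipf and M. Welling. Semi-supervised classification with graph convolutional networks. In *ICLR*, 2017.

J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Annals of Statistics*, 43(1), 2015.

J. Liu. A few interactions improve distributed nonparametric estimation, optimally. *IEEE Transactions on Information Theory*, 2023.

J. Liu, P. Cuff, and S. Verdú. Secret key generation with limited interaction. *IEEE Transactions on Information Theory*, 63(11), 2017.

A. Loukas. What graph neural networks cannot learn: Depth vs width. In *ICLR*, 2020.

Z. Ma, Q. Zhang, B. Zhou, Y. Zhang, S. Hu, and Z. Wang. Graph attention is not always beneficial: A theoretical analysis of graph attention mechanisms via contextual stochastic block models. In *ICML*, 2025.

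A. Montanari and Y. Wu. Statistically optimal first order algorithms: A proof via orthogonalization. arXiv:2201.05101, 2022.

E. Mossel, J. Neeman, and A. Sly. Consistency thresholds for the planted bisection model. In *STOC*, 2015.

C. Sanford et al. Understanding transformer reasoning capabilities via graph algorithms. arXiv:2405.18512, 2024.

M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *STOC*, 2018.

P. Veličković, G. Cucurull, A. Casanova, A. Romero, P. Liò, and Y. Bengio. Graph attention networks. In *ICLR*, 2018.

R. Wang, A. Baranwal, and K. Fountoulakis. Analysis of corrected graph convolutions. In *NeurIPS*, 2024.
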